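# The Critical Window of the Hopfield Model and the Order of Its Ferromagnetic Transition

Claude

*Autonomous unpublished manuscript*

We determine the free energy density of the Hopfield model with $N$ spins and $p$ patterns up to an error $o(p/N)$, whenever $p\to\infty$ and $p/N\to0$, uniformly through the critical point. In a window of width $(p/N)^{1/2}$ around this point it is given by an explicit scaling function with a first-order transition. For $p\sim\alpha N$ we prove that the spontaneous magnetization never sets in continuously, and that for small $\alpha$ it sets in at a single inverse temperature $1+(2.59\ldots+o(1))\sqrt\alpha$.

**KEY WORDS:** Neural network; mean field theory; scaling function; first-order transition; random matrices.

## 1. INTRODUCTION AND MAIN RESULTS

The Hopfield model [1] stores $p$ patterns $\xi^1,\dots,\xi^p\in\{-1,1\}^N$ in the couplings between $N$ Ising spins $S_i$. With a field of strength $\eta$ along the first pattern, its Hamiltonian is

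$$H_N(S)=-\frac1N\sum_{i<j}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j-\eta\sum_{i}\xi_i^1S_i \tag{1.1}$$

The $\xi_i^\mu$ are independent uniform signs, and $\alpha=p/N$ is called the load. We study the free energy density, its average over the patterns, and the magnetization,

$$F_N^\xi(\beta,\eta)=-\frac1{\beta N}\ln\sum_Se^{-\beta H_N(S)},\qquad F_N=\mathbb EF_N^\xi,\qquad m_N=-\frac{\partial F_N}{\partial\eta}\tag{1.2}$$

Since $F_N^\xi$ is even in $\eta$, we take $\eta\ge0$. Let $a$ be the largest solution of $a=\tanh\beta(a+\eta)$, and set

$$\phi=\ln[2\cosh\beta(a+\eta)]-\tfrac12\beta a^2,\qquad\Delta=1-\beta(1-a^2)\tag{1.3}$$

Koch and Piasko [2] proved that if $\beta\ne1$ and $2^p\le N^\gamma$ with $\gamma<1$, then $-\beta F_N\to\phi$, and $m_N\to a$ for $\eta>0$. These are the Curie–Weiss values, which have a second-order transition at $\beta=1$. The limit was extended to all $p=o(N)$ in refs. 3 and 4. At positive load, Bovier and Gayrard [5] described the ferromagnetic phase when $\sqrt\alpha$ is a small multiple of $a^2$. Talagrand [6] proved the replica symmetric formula for $\beta(1+\sqrt\alpha)<1$ and in part of the ferromagnetic phase. The point $\beta=1$ was studied by Gentz and Löwe [7] for few patterns, and by Talagrand [8] for $p\le N/(\ln N)^{11}$. Recently, Barra and Durante [9] showed that the limiting free energy exists at every positive load, and Ali *et al.* [10] expressed it by a variational formula of Parisi type.

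These results leave open how the ferromagnetic phase is entered. The replica calculation of Amit, Gutfreund, and Sompolinsky [11] predicts a first-order transition at $\beta\approx1+2.6\sqrt\alpha$ for small $\alpha$. This is restated as a conjecture in ref. 10, and the transition is studied numerically in ref. 12. For $p=o(N)$ the effect has size $p/N$, so that it cannot be seen in the limiting free energy.

Our first theorem gives the free energy to this precision. Define the scaling variables

$$\tau=\alpha^{-1/2}(1-\beta^{-1}),\qquad h=\alpha^{-3/4}\eta\tag{1.4}$$

and the functions

$$\begin{aligned}\psi_\tau(u)&=\frac{u^4}6+\min_{y\ge1}\left[\frac{(\tau+y)^2}4+\frac{\tau+y}{2y}-\frac{\ln y}2-\frac{u^2y}2\right]\\ \Psi(\tau,h)&=\max_{u\in\mathbb R}\,[\psi_\tau(u)+hu]\end{aligned}\tag{1.5}$$

**Theorem 1.1.** Fix $K>1$. Let $p$, $\beta$, and $\eta$ depend on $N$ in any way such that $1/K\le\beta\le K$ and $0\le\eta\le K$.

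(i) There are $C,\alpha_0>0$, depending only on $K$, such that for $1\le p\le\alpha_0N$,

$$\mathbb E\left|-\beta F_N^\xi-\phi+\frac\alpha2\ln(\Delta+\sqrt\alpha)\right|^2\le C\alpha^2\tag{1.6}$$

(ii) If $p\to\infty$, $\alpha\to0$, and $|\tau|+h\to\infty$, then

$$-\beta F_N=\phi+\frac\alpha2\left[\frac{\beta a^2}\Delta-\ln\Delta-\beta\right]+o(\alpha)\tag{1.7}$$

(iii) If $p\to\infty$, $\alpha\to0$, and $(\tau,h)$ stays bounded, then

$$-\beta F_N=\ln2+\frac\alpha4\ln\frac1\alpha+\alpha\left[\Psi(\tau,h)-\frac12\right]+o(\alpha)\tag{1.8}$$

If, moreover, $(\tau,h)$ converges to a point where $\partial_h\Psi$ exists, then $\alpha^{-1/4}m_N$ converges to this derivative.

Equations (1.7) and (1.8) also hold for $F_N^\xi$, with remainders that are $o(\alpha)$ in $L^1$.

Part (i) contains the theorem of Koch and Piasko, with a rate and without the exception $\beta=1$; the convergence of $m_N$ follows by concavity in $\eta$. For fixed $(\beta,\eta)$, Eq. (1.7) is the first-order expansion of the replica symmetric formula [6, 11]. The new points are its validity up to the edge of the critical window, and the description (1.8) of the window itself.

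To exhibit the phase transitions in (1.8), we introduce three constants $y_c>3$, $\tau_c$, and $u_c$ by

$$(y_c^2+2)(y_c-3)=4(y_c+1)\ln y_c,\qquad\tau_c=\frac{y_c(y_c^2+2)}{2(y_c^2-1)},\qquad u_c=\sqrt{3y_c/2}\tag{1.9}$$

Numerically, $y_c\approx4.488$, $\tau_c\approx2.596$, and $u_c\approx2.595$.

**Proposition 1.2.** Equation (1.9) determines $y_c>3$ uniquely. The set of maximizers of $\psi_\tau$ on $[0,\infty)$ is $\{0\}$ for $\tau<\tau_c$, is $\{0,u_c\}$ for $\tau=\tau_c$, and is a single point larger than $u_c$ for $\tau>\tau_c$. Furthermore,

$$\Psi(\tau,0)=\begin{cases}-\frac12\ln|\tau|&\text{if }\tau\le-1\\ \frac14(\tau+1)(\tau+3)&\text{if }-1\le\tau\le\tau_c\end{cases}\tag{1.10}$$

Thus, however slowly $p$ tends to infinity, the second-order transition of ref. 2 splits in two when viewed on the scale $\sqrt\alpha$. There is a third-order transition at $\tau=-1$, and a first-order transition at $\tau_c$, where the rescaled spontaneous magnetization jumps from $0$ to $u_c$.

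We now turn to positive load, $p/N\to\alpha>0$. By convexity, $F_N$ has locally uniformly convergent subsequences. Let $F_\infty$ be any such limit, and let

$$m_*(\beta)=-\partial_\eta^+F_\infty(\beta,0)$$

be the spontaneous magnetization. (By Theorem 2.1 of ref. 9 and Eq. (4.4) below, no subsequence is needed, but we do not use this fact.)

**Theorem 1.3.** Let $\alpha>0$ and $\beta>0$. If $m_*(\beta)\ne0$, then

$$m_*(\beta)^2\ge\frac{3\sqrt\alpha}{\pi\beta^3},\qquad\alpha\le\left(\frac\pi2-1\right)^2,\qquad\beta>1\tag{1.11}$$

In particular, at every positive load, $m_*$ is either identically zero or discontinuous.

The condition $\beta>1$ has a counterpart in Corollary 1.5 of ref. 10. The bound $\alpha\le0.325\ldots$ is presumably far from optimal, since numerical work [12] puts the zero-temperature threshold near $0.057$. The power of $\alpha$ in the first inequality is optimal, as our last theorem shows.

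**Theorem 1.4.** The following hold for every sufficiently small $\alpha>0$.

(i) There is a number $\beta_c$ such that $m_*(\beta)=0$ for all $\beta<\beta_c$, and $m_*(\beta)>0$ for all $\beta\ge\beta_c$. At $\beta_c$ the energy density $\partial_\beta[\beta F_\infty(\beta,0)]$ drops by an amount $L_c>0$. As $\alpha\to0$,

$$\frac{\beta_c-1}{\sqrt\alpha}\to\tau_c,\qquad\frac{m_*(\beta_c)}{\alpha^{1/4}}\to u_c,\qquad\frac{L_c}{\sqrt\alpha}\to\frac{(y_c-1)^2}{2y_c}\tag{1.12}$$

(ii) For some $\beta>1$, the limiting magnetization $-\partial_\eta F_\infty(\beta,\eta)$ has a jump at a strictly positive value of $\eta$.

Part (i) proves the prediction of ref. 11. It also implies that the variational formula of ref. 10 has two maximizers at $\beta_c$, as conjectured there; see the remark at the end of Section 4. We make no claim about replica symmetry in either phase, or about uniqueness of the transition when $\alpha$ is not small.

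Parts (i) and (ii) of Theorem 1.1 are proved in Section 2. Part (iii) and Proposition 1.2 are proved in Section 3, and Theorems 1.3 and 1.4 in Section 4. The standard inequalities of Bernstein, Bonami, and Hanson–Wright, and the concentration bounds that we use, can be found in refs. 13 and 14.

## 2. UNIFORM ESTIMATES ON THE FREE ENERGY

We work with the Gaussian integral representation of the partition function, as in refs. 5 and 6. The constants $c,C>0$ depend only on $K$ and may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. The Euclidean, maximum, and operator norms are denoted by $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$.

Let $T=1/\beta$, $\ell=\ln\cosh$, and $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. For $x\in\mathbb R^p$ and $A\subset\mathbb R^p$ define

$$\begin{gathered}\Phi(x)=\frac1N\sum_i\ell(\langle\xi_i,x\rangle),\qquad f(x)=\Phi(x)-\frac T2|x|^2+\eta x_1\\ Z(A)=\left(\frac N{2\pi}\right)^{p/2}\int_Ae^{Nf(x)}dx,\qquad Z=Z(\mathbb R^p)\end{gathered}\tag{2.1}$$

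We call $Z(A)/Z$ the weight of $A$. Let $\mathscr E=\{\pm e_1,\dots,\pm e_p\}$ be the set of signed coordinate vectors, and let $m(S)=N^{-1}\sum_iS_i\xi_i$. Then $-2H_N=N|m(S)+\eta e_1|^2-N\eta^2-p$. Linearizing the square and summing over $S$ gives

$$-\beta F_N^\xi=\ln2-\frac{\beta\eta^2}2-\frac\alpha2(\beta+\ln\beta)+\frac1N\ln Z\tag{2.2}$$

The main fluctuations of $\Phi$ come from the matrix $B=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}-\mathrm{Id}$, whose diagonal is zero. Put $R=4K(K+2)$.

**Proposition 2.1.** Let $\alpha\le\theta\le1/3$ and $L=\ln(1/\theta)$. There is an event $\Omega_\theta$ of probability at least $1-4e^{-\theta N}$ on which $\|B\|\le C\sqrt\theta$, and on which

$$\begin{aligned}&\left|\Phi(x)-\mathbb E\Phi(x)-\tanh(t)\langle Be,w\rangle-\tfrac12\langle w,Bw\rangle\right|\\&\qquad\le C|w|^2\left(|x|^2\sqrt{\theta L}+\theta L\right)+C\theta^2\end{aligned}\tag{2.3}$$

for all $e\in\mathscr E$ and all $x=te+w$ with $w\perp e$ and $|x|\le R$.

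*Proof.* The bound on $\|B\|$ fails with probability at most $2e^{-\theta N}$, by the standard estimate for sample covariance matrices (ref. 13, Theorem 4.6.1).

Fix $e$ and $x$, and let $Y_i=\langle\xi_i,e\rangle\langle\xi_i,w\rangle$. The left side of (2.3) is $|N^{-1}\sum_i(X_i-\mathbb EX_i)|$, where

$$X_i=\ell(t+Y_i)-\ell(t)-\ell'(t)Y_i-\tfrac12Y_i^2$$

Since $1-\ell''=\tanh^2$, we have $|X_i|\le\frac12Y_i^2\min\{1,(|t|+|Y_i|)^2\}$. Together with $\mathbb EY_i^{2k}\le2^kk!\,|w|^{2k}$, this gives

$$\mathbb E|X_i|^k\le k!\,(C|w|^2)^k|x|^4,\qquad k\ge2$$

By Bernstein's inequality, the left side of (2.3) exceeds $C|w|^2(|x|^2\sqrt s+s)$ with probability at most $2e^{-sN}$.

Apply this to all $e$, and to all $x$ in a $\theta^2$-net of the ball of radius $R$. There are at most $2p(3R/\theta^2)^p\le e^{C\theta LN}$ such pairs. If $s$ is a large multiple of $\theta L$, the total probability of failure is at most $2e^{-\theta N}$. Finally, $\Phi$ has Lipschitz constant at most $\|\mathrm{Id}+B\|^{1/2}$, so both sides of (2.3) are $C$-Lipschitz on the ball. Passing from the net to the ball therefore costs $C\theta^2$. ∎

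Next we examine the mean of $f$. Define

$$\chi(t)=\ell(t)-\tfrac12Tt^2+\eta t,\qquad b=\beta(a+\eta),\qquad D=T\Delta$$

Then $\tanh b=a$, $\chi'(b)=0$, $\chi''(b)=-D$, and $b\le R/4$. Also,

$$\chi(b)=\phi-\ln2+\beta\eta^2/2\tag{2.4}$$

Let $d=d(x)$ be the distance from $x$ to the set $b\mathscr E$. It equals $|x-be|$ for any $e\in\mathscr E$ with $\langle x,e\rangle=|x|_\infty$.

**Proposition 2.2.** We have $b^2\le CD$ and $D\asymp|T-1|+\eta^{2/3}$. For $|x|\le R$,

$$\mathbb Ef(x)\le\chi(b)-c(D+|x|^2)\,d(x)^2\tag{2.5}$$

*Proof.* Let $k(t)=\tanh(t)/t$, so that $-k'(t)\asymp t$ on bounded subsets of $[0,\infty)$. Put $\kappa=T-k(b)$. Then $\eta=\kappa b$. Moreover $\kappa\ge0$, since $b=0$ occurs only if $T\ge1$. From $-\chi'(t)=\kappa(t-b)+t[k(b)-k(t)]$ we get

$$\frac{-\chi'(t)}{t-b}\asymp\kappa+t(t+b),\qquad0\le t\le R\tag{2.6}$$

In particular, $D\asymp\kappa+b^2$. Since $\kappa-(T-1)\asymp b^2$, it follows that $|T-1|+\eta^{2/3}\le CD$. Conversely, the inequalities $cb^3\le\eta+|T-1|b$ and $\kappa\le|T-1|+Cb^2$ give $D\le C(|T-1|+\eta^{2/3})$. By integrating (2.6), we also obtain

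$$\chi(b)-\chi(r)\ge c(D+r^2)(r-b)^2,\qquad0\le r\le R\tag{2.7}$$

Now write $x=te+w$ with $t=|x|_\infty$ and $w\perp e$, and let $r=|x|$, which we may assume positive. The variable $Y=\langle\xi_1,x\rangle^2-r^2$ has mean zero, and

$$\mathbb EY^2=2\Big(r^4-\sum_\mu x_\mu^4\Big)\ge2r^2|w|^2$$

Bonami's inequality gives $\mathbb EY^4\le81(\mathbb EY^2)^2\le162R^4\,\mathbb EY^2$. Hence at least half of $\mathbb EY^2$ comes from the event $|Y|\le18R^2$. The function $s\mapsto\ell(\sqrt s)$ has derivative $k(\sqrt s)/2$, so it is concave, and uniformly so on bounded intervals. Expanding it around $r^2$ yields $\mathbb E\Phi(x)\le\ell(r)-cr^2|w|^2$. As $x_1\le t\le r-|w|^2/2r$, we conclude from (2.7) that

$$\chi(b)-\mathbb Ef(x)\ge c(D+r^2)(r-b)^2+\left(cr^2+\frac{\kappa b}{2r}\right)|w|^2$$

If $b/2\le r\le2b$, the coefficient of $|w|^2$ is at least $c(D+r^2)$. Otherwise $|w|\le r\le2|r-b|$. In both cases (2.5) follows, because $d\le|r-b|+2|w|$. ∎

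**Proposition 2.3.** Let $\omega=D+\sqrt\alpha$. There is $\theta_0>0$ such that for $\alpha\le\theta\le\theta_0$ and $M\ge0$, on $\Omega_\theta$,

$$Z\ge\omega^{-p/2}e^{N\chi(b)-C\theta N},\qquad Z(\{d^2\ge M\alpha/\omega\})\le\omega^{-p/2}e^{N\chi(b)+C\theta N-cMp}\tag{2.8}$$

In particular, if $M$ is a large constant, then on $\Omega_\alpha$ the set $\{d^2\ge M\alpha/\omega\}$ has weight at most $e^{-p}$.

*Proof.* Let $r=|x|\le R$. In the decomposition used above, $|w|\le\min(r,d)$. Thus (2.3) gives

$$|f(x)-\mathbb Ef(x)|\le C\sqrt\theta\,rd+C\sqrt{\theta L}\,r^2d^2+C\theta^2$$

If $\theta_0$ is small, this is at most $C\theta$ plus half of the term subtracted in (2.5). Since $D+r^2\ge c(D+d^2)$ and $d^4\ge\sqrt\alpha\,d^2-\alpha$, we obtain

$$f(x)\le\chi(b)-c\,\omega\,d(x)^2+C\theta\tag{2.9}$$

For $|x|>R$ we have $\Phi(x)\le2|x|$, hence $f(x)\le-T|x|^2/4$, and (2.9) holds as well. The upper bound in (2.8) follows by Gaussian integration around each point of $b\mathscr E$.

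For the lower bound we need a local expansion. If $w\perp e$, then by symmetry $\mathbb E\Phi(te+w)=\ell(t)+\frac12\ell''(t)|w|^2+\mathcal O(|w|^4)$. Combine this with (2.3), with $|\ell'''(t)|\le2|t|$, and with $\langle Be,e\rangle=0$. For $e\in\mathscr E$ and $x=be+v$, $|v|\le1$, the result is

$$\begin{aligned}f(x)={}&\chi(b)-\tfrac12D|v|^2+a\langle Be,v\rangle+\eta(x_1-\langle x,e\rangle)\\&+\mathcal O\left(b|v|^3+|v|^4+\sqrt\theta\,|v|^2+b^2|v|^2\sqrt{\theta L}+\theta^2\right)\end{aligned}\tag{2.10}$$

Take $e=e_1$ and $|v|^2\le\alpha/\omega$. Then $|v|^2\le\sqrt\alpha$ and $a|v|\le b|v|\le C\sqrt\alpha$, so that $f(x)\ge\chi(b)-C\theta$. This ball contains a cube of volume $(4/N\omega)^{p/2}$, and the lower bound follows. ∎

*Proof of Theorem 1.1(i).* Take $\alpha_0=\theta_0$, and let

$$X=p^{-1}[\ln Z-N\chi(b)]+\tfrac12\ln\omega$$

For $1\le\lambda\le\theta_0/\alpha$, we apply (2.8) with $\theta=\lambda\alpha$ and $M=0$. This shows that $\mathbb P(|X|>C\lambda)\le4e^{-\lambda p}$. For all patterns we have $|H_N|\le CpN$, and hence $|X|\le CN$. Therefore $\mathbb EX^2\le C+CN^2e^{-\theta_0N}\le C$. Since $\omega\asymp\Delta+\sqrt\alpha$, the assertion follows from (2.2) and (2.4). ∎

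The random remainders in (1.7) and (1.8), divided by $\alpha$, differ from $X$ by deterministic quantities. If they tend to zero in probability, then these quantities are bounded, and the bound on $\mathbb EX^2$ gives convergence in $L^1$. It thus suffices to prove (1.7) and (1.8) for $F_N^\xi$ in probability. Until the end of Section 3 we assume that $p\to\infty$ and $\alpha\to0$, and random limits are understood in probability.

Let $W=\alpha^{-1/2}B$. We use two results on this matrix, valid for i.i.d. centered entries with variance one and finite fourth moment. As $p\to\infty$ and $p/N\to0$, the eigenvalue distribution of $W$ converges to the semicircle law on $[-2,2]$ (Bai and Yin [15]), and its largest eigenvalue converges to $2$ (Chen and Pan [16]).

**Proposition 2.4.** Fix $y>1$, and let $z=y+1/y$ and $G=(z-W)^{-1}$. Then

(a) $p^{-1}\operatorname{tr}G\to1/y$ and $p^{-1}\ln\det G\to-\ln y-1/(2y^2)$;

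(b) $\max_\mu\big||We_\mu|^2-1\big|\to0$ and $\max_{\mu,\lambda}|G_{\mu\lambda}-\delta_{\mu\lambda}/y|\to0$;

(c) $|Ge_1|^2\to1/(y^2-1)$.

*Proof.* With probability tending to one, $G$ is positive definite, and $\|W\|$ and $\|G\|$ are bounded. The limits in (a) are then the usual integrals against the semicircle law.

Let $\Xi_\mu$ be the $(p-1)\times N$ matrix of the patterns other than $\xi^\mu$. Let $W_\mu$ be the corresponding minor of $W$, and $G_\mu=(z-W_\mu)^{-1}$. By interlacing, these matrices inherit the bounds on $W$ and $G$, and $\operatorname{tr}G_\mu-\operatorname{tr}G$ is bounded. The off-diagonal part of the $\mu$th column of $W$ is $w_\mu=(Np)^{-1/2}\Xi_\mu\xi^\mu$.

Condition on $\Xi_\mu$, assuming the bounds on $W_\mu$ and $G_\mu$, and let $U$ be a symmetric matrix of bounded norm. Then $\langle w_\mu,Uw_\mu\rangle$ is a quadratic form in $\xi^\mu$. Its matrix has rank less than $p$, norm $\mathcal O(1/p)$, and trace $p^{-1}\operatorname{tr}U+\mathcal O(\sqrt\alpha)$. By the Hanson–Wright inequality, the probability that the form differs from this trace by more than a fixed $\varepsilon$ is exponentially small in $p$. We may therefore apply the estimate simultaneously for all $\mu\neq\lambda$, with $U=\mathrm{Id}$, $U=G_\mu$, and $U=G_\mu e_\lambda e_\lambda^{\mathsf T}G_\mu$. This gives, uniformly in the indices,

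$$|w_\mu|^2\to1,\qquad\langle w_\mu,G_\mu w_\mu\rangle\to1/y,\qquad(G_\mu w_\mu)_\lambda\to0$$

Part (b) now follows from the Schur complement formulas

$$G_{\mu\mu}=(z-\langle w_\mu,G_\mu w_\mu\rangle)^{-1},\qquad G_{\lambda\mu}=G_{\mu\mu}(G_\mu w_\mu)_\lambda$$

Finally, $G_{11}$ is convex in $z$ to the right of the spectrum, with derivative $-|Ge_1|^2$. So (c) follows by differentiating the limit $1/y$ with respect to $z$. ∎

*Proof of Theorem 1.1(ii).* By Proposition 2.2, $D/\sqrt\alpha\to\infty$. We work on $\Omega_\alpha$ and fix a large $M$. By Proposition 2.3, only the points $x=be+v$ with $|v|^2\le M\alpha/\omega$ need to be considered. For these, $|v|^2=o(\sqrt\alpha)$ and $b|v|=\mathcal O(\sqrt\alpha)$, so the error term in (2.10) is $o(\alpha)$.

For an upper bound on $Z$, choose $e$ with $\langle x,e\rangle=|x|_\infty$, which makes $\eta(x_1-\langle x,e\rangle)$ nonpositive. For a lower bound choose $e=e_1$, which makes it zero. In both cases we are led to the integral

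$$\left(\frac N{2\pi}\right)^{p/2}\int e^{-ND|v|^2/2+Na\langle Be,v\rangle}dv=D^{-p/2}\exp\left(\frac{Na^2|Be|^2}{2D}\right)$$

Under the associated Gaussian probability measure, the mean of $|v|^2$ is $\alpha/D+a^2|Be|^2/D^2\le C\alpha/D$. Thus, for large $M$, at least half of the integral comes from $|v|^2\le M\alpha/\omega$. By Proposition 2.4(b), $|Be|^2=\alpha+o(\alpha)$ uniformly in $e$. Since $a^2/D\le C$ and $\ln(2p)=o(p)$, we find

$$\frac1N\ln Z=\chi(b)+\frac\alpha2\left(\frac{a^2}D-\ln D\right)+o(\alpha)$$

Inserting this into (2.2) gives (1.7). ∎

## 3. THE CRITICAL WINDOW

We begin with the function $\psi_\tau$. The derivative with respect to $y$ of the first bracket in (1.5) is $\frac12[(\tau+y)(1-y^{-2})-u^2]$. The product $(\tau+y)(1-y^{-2})$ is negative for $1<y<\max(1,-\tau)$, and from there on it increases from $0$ to $\infty$. The minimum is therefore attained at the unique solution $y=y_\tau(u)$ of

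$$(\tau+y)(1-y^{-2})=u^2,\qquad y\ge\max(1,-\tau)\tag{3.1}$$

This solution is continuous in $(\tau,u)$ and strictly increasing in $u\ge0$. As $u\to\infty$, we have $y\sim u^2$ and $\psi_\tau(u)\sim-u^4/12$. Differentiation of (1.5) gives

$$\psi_\tau'(u)=u\left(\tfrac23u^2-y\right),\qquad2\,\partial_\tau\psi_\tau(u)=s_\tau(u)\equiv\tau+y+1/y\tag{3.2}$$

Note that $s_\tau(u)$ is also strictly increasing in $u\ge0$.

*Proof of Proposition 1.2.* Let $\sigma(y)=y(y^2+2)/[2(y^2-1)]$. By (3.1) and (3.2), $\psi_\tau'(u)$ has the sign of $\tau-\sigma(y_\tau(u))$ for $u>0$. The derivative of $\sigma$ has the sign of $y^4-5y^2-2$. Hence, on $(1,\infty)$, the function $\sigma$ decreases from $\infty$ to a positive minimum at some $y_1<3$, and then increases to $\infty$.

If $\tau\le\sigma(y_1)$, then $\psi_\tau$ is strictly decreasing on $[0,\infty)$. If $\tau>\sigma(y_1)$, then $\psi_\tau'$ is positive on an interval $(u_-,u_+)$ with $u_->0$, and negative on $(0,u_-)$ and $(u_+,\infty)$. Here $u_+^2=3y/2$, where $y>y_1$ solves $\sigma(y)=\tau$. Substitution in (1.5) gives

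$$\psi_\tau(u_+)-\psi_\tau(0)=\frac{(y^2+2)(y-3)}{8(y+1)}-\frac{\ln y}2$$

The derivative of this difference with respect to $\tau$ is $[s_\tau(u_+)-s_\tau(0)]/2>0$. It is therefore strictly increasing in $y$. Being negative for $y\le3$ and positive for large $y$, it has exactly one zero $y_c$. This proves the statements about the maximizers. Equation (1.10) follows from $y_\tau(0)=\max(1,-\tau)$. ∎

From now on $(\tau,h)$ lies in a bounded set. We rescale the integration variable by defining

$$\hat f(x)=\alpha^{-1}f(\alpha^{1/4}x),\qquad\hat Z(A)=\left(\frac p{2\pi}\right)^{p/2}\int_Ae^{p\hat f(x)}dx\tag{3.3}$$

Then $\hat Z\equiv\hat Z(\mathbb R^p)=\alpha^{p/4}Z$, and $\hat f$ depends on $(\tau,h)$ only through the terms $\tau|x|^2/2+hx_1$.

**Proposition 3.1.** For every sufficiently large constant $\rho$, the following hold on $\Omega_\alpha$. The set $\{|x|>\rho\}$ has weight at most $e^{-p}$, and uniformly for $|x|\le\rho$,

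$$\hat f(x)=\frac\tau2|x|^2+\frac12\langle x,Wx\rangle-\frac14|x|^4+\frac16\sum_\mu x_\mu^4+hx_1+o(1)\tag{3.4}$$

*Proof.* The first claim follows from Proposition 2.3, since $b^2=\mathcal O(\sqrt\alpha)$ by Proposition 2.2, and $\alpha/\omega\le\sqrt\alpha$. For the second, we use the original variable, with $|x|\le\rho\alpha^{1/4}$. The expansion $\ell(t)=t^2/2-t^4/12+\mathcal O(t^6)$ gives

$$\mathbb E\Phi(x)=\tfrac12|x|^2-\tfrac1{12}\Big(3|x|^4-2\sum_\mu x_\mu^4\Big)+\mathcal O(\alpha^{3/2})$$

Replacing $\tanh t$ by $t$ in (2.3) costs $\mathcal O(\alpha^{3/2})$. Hence $\Phi(x)-\mathbb E\Phi(x)=\frac12\langle x,Bx\rangle+\mathcal O(\alpha^{3/2}\ln(1/\alpha))$. ∎

Without the term $\frac16\sum x_\mu^4$, Eq. (3.4) would describe the spherical spin glass of Kosterlitz, Thouless, and Jones [17] with a soft constraint. As in that model, we treat the constraint with a Lagrange multiplier. The extra term favors vectors with one large coordinate, and it is the source of the first-order transition.

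**Proposition 3.2.** Fix $\tau_0\in\mathbb R$ and $h_0\ge0$.

(a) At $(\tau,h)=(\tau_0,h_0)$ we have $p^{-1}\ln\hat Z\to\Psi(\tau_0,h_0)$.

(b) Let $\mathscr M$ be the set of maximizers of $\psi_{\tau_0}(u)+h_0u$ on $[0,\infty)$, and let

$$A_\varepsilon(u)=\left\{x:\ \big||x|^2-s_{\tau_0}(u)\big|<\varepsilon,\ \ \big||x|_\infty-u\big|<\varepsilon,\ \ h_0|x_1-u|<\varepsilon\right\}$$

For every $\varepsilon>0$ there is $\gamma>0$ with the following property. With probability tending to one, the complement of $\bigcup_{u\in\mathscr M}A_\varepsilon(u)$ has weight at most $e^{-\gamma p}$, simultaneously for all $\tau$ and $h\ge0$ with $|\tau-\tau_0|\le\gamma$ and $|h-h_0|\le\gamma$.

*Proof.* Take first $(\tau,h)=(\tau_0,h_0)$. For $y>1$, and with $z$ and $G$ as in Proposition 2.4, Eq. (3.4) can be written as

$$\hat f(x)=-\frac12\langle x,G^{-1}x\rangle+\frac{(\tau+z)^2}4-\frac{(|x|^2-\tau-z)^2}4+\frac16\sum_\mu x_\mu^4+hx_1+o(1)\tag{3.5}$$

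By Proposition 2.4(a),

$$\frac{(\tau+z)^2}4+\frac{\ln\det G}{2p}\to\frac{(\tau+y)^2}4+\frac{\tau+y}{2y}-\frac{\ln y}2\tag{3.6}$$

For the lower bound, fix $u>0$, let $y=y_\tau(u)>1$, and take $\rho^2>\tau+z$. Let $\Gamma$ be the Gaussian measure with mean $uyGe_1$ and covariance $G/p$. Then

$$\left(\frac p{2\pi}\right)^{p/2}e^{-p\langle x,G^{-1}x\rangle/2}dx=(\det G)^{1/2}\exp\left(-puyx_1+\frac p2u^2y^2G_{11}\right)d\Gamma$$

Under $\Gamma$, the variables $x_1$ and $|x|^2$ have variances $\mathcal O(1/p)$. By Proposition 2.4 and (3.1), their means converge to $u$ and to

$$\frac1y+\frac{u^2y^2}{y^2-1}=\tau+z$$

respectively. Restrict the integral to the set where both variables are close to these values, and use $\sum x_\mu^4\ge x_1^4$. Then (3.5) and (3.6) give $p^{-1}\ln\hat Z\ge\psi_\tau(u)+hu-o(1)$. The supremum of $\psi_\tau(u)+hu$ over $u>0$ is $\Psi(\tau,h)$.

For the upper bound, fix $\delta>0$ and an integer $n\ge\rho^2/\delta^2$. For $|x|\le\rho$, let $u(x)$ be the Euclidean norm of the $n$ coordinates of $x$ that are largest in absolute value. All other coordinates are bounded by $\delta$, so

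$$\sum_\mu x_\mu^4\le|x|_\infty^2\,u(x)^2+\delta^2\rho^2\tag{3.7}$$

Divide the ball into finitely many shells $j\delta\le u(x)<(j+1)\delta$, and on the $j$th shell use (3.5) with $y=y_\tau(j\delta)+\delta$. Under the centered Gaussian measure with covariance $G/p$, any $n$ coordinates have a covariance matrix of norm at most $(1+o(1))/py$. This holds uniformly in the choice of coordinates, by Proposition 2.4(b). There are at most $p^n$ choices, so the $j$th shell has Gaussian measure at most $\exp[-py(j\delta)^2/2+o(p)]$.

Combining this with (3.5)–(3.7), we obtain for every Borel subset $A$ of the ball

$$\frac1p\ln\hat Z(A)\le\sup_{x\in A}\Lambda\big(u(x),|x|^2,|x|_\infty,x_1\big)+\epsilon(\delta)+o(1)\tag{3.8}$$

Here $\epsilon(\delta)\to0$ as $\delta\to0$, by uniform continuity, and

$$\Lambda(u,s,v,t)=\psi_\tau(u)+hu-\tfrac14[s-s_\tau(u)]^2-\tfrac16u^2(u^2-v^2)-h(u-t)$$

The arguments of $\Lambda$ lie in the compact set defined by $|t|\le v\le u\le\rho$ and $0\le s\le\rho^2$. On this set the three subtracted terms are nonnegative, so $\Lambda\le\Psi(\tau,h)$. Together with Proposition 3.1, this proves (a).

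Equality $\Lambda=\Psi$ requires that $u\in\mathscr M$, $s=s_\tau(u)$, $v=u$, and $h(u-t)=0$. By compactness, if $A$ is the part of the ball outside all sets $A_\varepsilon(u)$ with $u\in\mathscr M$, then the supremum in (3.8) is smaller than $\Psi$ by an amount independent of $\delta$. Choosing $\delta$ small proves (b) at $(\tau_0,h_0)$. A change of at most $\gamma$ in $\tau$ and $h$ changes $\hat f$ on the ball by at most $\gamma(\rho^2+\rho)$, and the bound outside the ball is uniform. Thus (b) holds as stated when $\gamma$ is small. ∎

*Proof of Theorem 1.1(iii).* The Lipschitz bound just used shows that the convergence in Proposition 3.2(a) is uniform on bounded sets of $(\tau,h)$. Equation (1.8) then follows from (2.2), since $Z=\alpha^{-p/4}\hat Z$, $\beta\to1$, and $\eta^2=o(\alpha)$. The function $-\beta F_N/\alpha$ is even and convex in $h$, with derivative $\beta\alpha^{-1/4}m_N$. The statement about $m_N$ follows from the convergence of derivatives of convex functions. ∎

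## 4. THE TRANSITION AT POSITIVE LOAD

In this section $p/N\to\alpha>0$. Until the proof of Theorem 1.4, constants may depend on $\alpha$ and $\beta$.

The idea behind Theorem 1.3 is that the strength of one Gaussian pattern, hidden among $\alpha N$ others, can be raised by a definite factor without changing the free energy. This limits the response of the system to a weak field. To use it, we first replace most patterns by Gaussian ones. This replacement is due to Barra and Durante [9] and to Ali *et al.* [10]; we include a proof of the version needed here.

Let $n/N\to\alpha$. For an $n\times N$ matrix $X$ and a real function $V$ of the spins, define

$$Y(X)=\frac1N\ln\sum_S\exp\left[V(S)+\frac\beta{2N}|XS|^2\right]\tag{4.1}$$

Let $X^{(r)}$ have independent entries, which are uniform signs in the first $r$ rows and standard Gaussians in the others.

**Proposition 4.1.** The following hold uniformly in $V$.

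(a) For $X=X^{(r)}$ with any $0\le r\le n$, the variance of $Y$ tends to zero, and $\mathbb P(|Y-\mathbb EY|>\varepsilon)$ is exponentially small in $N$ for each $\varepsilon>0$.

(b) For fixed $r\ge1$, $\ |\mathbb EY(X^{(n)})-\mathbb EY(X^{(r)})|\le Cr^{-1/2}+o(1)$.

*Proof.* Write $\exp(\beta|XS|^2/2N)$ as the mean of $\exp\langle x,XS\rangle$, where $x\in\mathbb R^n$ is a centered Gaussian vector with covariance $(\beta/N)\mathrm{Id}$. Let $Y_A$ be obtained from $Y$ by restricting $x$ to $A$. Under the joint Gibbs measure, and given $S$, the vector $x$ is Gaussian with mean $\beta XS/N$ and the same covariance.

We have $\mathbb P(\|X\|>t\sqrt N)\le2e^{-ct^2N}$ for all $t$ larger than some constant. Hence there is a centered ball $\mathscr B$ of constant radius $R_0$ such that $0\le Y-Y_{\mathscr B}\le(\ln2)/N$, outside an event of exponentially small probability. By the symmetry of $\mathscr B$, the difference is always at most $(\beta\|X\|^2/2+\ln2)/N$. We may therefore replace $Y$ by $Y_{\mathscr B}$.

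For $A\subset\mathscr B$, the function $Y_A$ is convex in $X$ and has Lipschitz constant $R_0/\sqrt N$. Gaussian concentration and Talagrand's inequality for convex functions of signs give

$$\mathbb P(|Y_A-\mathbb EY_A|>\varepsilon)\le Ce^{-cN\varepsilon^2}\tag{4.2}$$

This proves (a).

Let $\delta=R_0/\sqrt r$, and let $A$ be the set of $x\in\mathscr B$ with $|x_\mu|\le\delta$ for all $\mu>r$. We claim that $\mathbb EY_{\mathscr B}=\mathbb EY_A+o(1)$ for both matrices in (b). For $X^{(n)}$, the ball is covered by at most $n^r$ images of $A$ under permutations of coordinates. Their contributions are identically distributed, and the claim follows from (4.2). For $X^{(r)}$, the averaged Gibbs measure on $\mathscr B$ is invariant under rotations of the last $n-r$ coordinates. It thus gives mass $1-o(1)$ to $A$, and the claim follows again from (4.2).

It remains to compare the two values of $\mathbb EY_A$. Let each entry in the rows $\mu>r$ be Gaussian with probability $q$, and a sign otherwise, independently. The derivative of $\mathbb EY_A$ in $q$ is the sum, over these entries $(\mu,i)$, of the change in expectation when that entry is switched from a sign to a Gaussian.

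Let $\langle\cdot\rangle_t$ be the Gibbs average on $A$ when this entry equals $t$. The third derivative of $Y_A$ in $t$ is bounded by $8\delta N^{-1}\langle x_\mu^2\rangle_t$, and the ratio $\langle x_\mu^2\rangle_t/\langle x_\mu^2\rangle_0$ lies between $e^{-2\delta|t|}$ and $e^{2\delta|t|}$. Since the first two moments of the two laws agree, Taylor's formula bounds the change by

$$C\delta N^{-1}\mathbb E\langle x_\mu^2\rangle_0\le C'\delta N^{-1}\mathbb E\langle x_\mu^2\rangle$$

where the last average refers to the unmodified matrix. The sum over $\mu$ and $i$ is at most $C'\delta R_0^2$. ∎

Let $P(\eta)=-\beta F_\infty(\beta,\eta)+\alpha\beta/2$. In (4.1), let the rows of $X$ be $\xi^2,\dots,\xi^p$, and take $V(S)=t\langle\zeta,S\rangle$. Denote the limit of $\mathbb EY$ by $Q(t)$ if $\zeta=\xi^1$, and by $Q^G(t)$ if $\zeta$ is an independent standard Gaussian vector. These expectations are uniformly Lipschitz in $t$, so the limits exist along a further subsequence.

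**Proposition 4.2.** With $\lambda_0=\min(1,\sqrt\alpha)$, we have for all $t$

$$Q^G(t)\le P(0)+\frac{t^2}{2\beta(1+\lambda_0)}\tag{4.3}$$

*Proof.* Fix $0<\lambda<\lambda_0$ and $r\geq1$. Take $V=0$ and $X=X^{(r)}$, with $p$ rows. Let $v$ be an independent uniform unit vector in $\mathbb R^{p-r}$. Define $\tilde X$ by multiplying the Gaussian block of $X$ from the left by $(\mathrm{Id}+\lambda vv^{\mathsf T})^{1/2}$, and let $\mathscr L$ be the density of the law of $\tilde X$ with respect to that of $X$.

A Gaussian integration, familiar from the detection problem for spiked covariance matrices [18, 19], gives

$$\mathbb E\mathscr L^2=\mathbb E(1-\lambda^2q^2)^{-N/2}\le\mathbb E(1-q^2)^{-\lambda^2N/2}$$

where $q$ is the inner product of two independent copies of $v$. The density of $q$ is proportional to $(1-q^2)^{(p-r-3)/2}$, and $\int_{-1}^1(1-q^2)^kdq\sim\sqrt{\pi/k}$. The right side therefore converges to $(1-\lambda^2/\alpha)^{-1/2}$. By the Schwarz inequality and Proposition 4.1(a),

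$$\mathbb EY(\tilde X)=\mathbb EY(X)+o(1)$$

By rotation invariance, $Y(\tilde X)$ has the law obtained by multiplying only the last row $\zeta$ of $X$ by $\sqrt{1+\lambda}$. The contribution of this row to the exponent satisfies

$$\frac{\beta(1+\lambda)}{2N}\langle\zeta,S\rangle^2\ge t\langle\zeta,S\rangle-\frac{Nt^2}{2\beta(1+\lambda)}$$

Insert this bound, and apply Proposition 4.1(b) to both sides of the resulting inequality, conditionally on $\zeta$ where it appears as a field. Letting $N\to\infty$, then $r\to\infty$, and then $\lambda\to\lambda_0$ gives (4.3). ∎

*Proof of Theorem 1.3.* The first component $m_1\in[-1,1]$ of $m(S)$ satisfies $m_1^2=2mm_1-m^2+(m-m_1)^2$ for every real $m$. It follows that

$$P(\eta)=\max_{m\in\mathbb R}\left[Q(\beta(m+\eta))-\tfrac12\beta m^2\right]\tag{4.4}$$

Indeed, the lower bound is obtained by dropping $(m-m_1)^2$. For the upper bound, one sums over $m$ in a fine finite grid of $[-1,1]$ and uses Proposition 4.1(a) conditionally on $\xi^1$. The conditional means do not depend on $\xi^1$, as is seen from the substitution $S_i\mapsto\xi_i^1S_i$.

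If $m$ is a maximizer in (4.4), then $P(\eta')\ge Q(\beta(m+\eta))-\frac12\beta(m+\eta-\eta')^2$, with equality at $\eta'=\eta$. Hence $P'(\eta)=\beta m$ wherever $P$ is differentiable. Letting $\eta\downarrow0$ along such points, we get

$$\tfrac12\beta m_*^2=Q(\beta m_*)-P(0)\tag{4.5}$$

We now use three bounds on $Q$:

$$Q(t)\le Q(0)+\ell(t),\qquad Q(t)\le Q^G(\sqrt{\pi/2}\;t),\qquad Q(t)\le Q^G(t)+t^4/3\tag{4.6}$$

The first is Jensen's inequality for the average over $\xi^1$. The second holds because $Y$ is convex in $\zeta$, and $\mathbb E[\zeta_i\mid\operatorname{sgn}\zeta_i]=\sqrt{2/\pi}\operatorname{sgn}\zeta_i$ for a Gaussian $\zeta_i$. For the third, note that as a function of one component $\zeta_i$, the quantity $NY$ has the form $c_1+\ell(c_2+t\zeta_i)$, and that $|\ell^{(4)}|\le2$. A sign and a Gaussian have the same first three moments. Exchanging them thus alters $\mathbb E(NY)$ by at most $2(1+3)t^4/24$ per site.

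Assume that $m_*>0$, and take $t=\beta m_*$. Since $Q(0)\le P(0)$ and $\ell(t)<t^2/2$, the first bound and (4.5) give $\beta>1$. The second bound and (4.3) give $1+\lambda_0\le\pi/2$, so that $\lambda_0=\sqrt\alpha\le\pi/2-1$. The third gives

$$m_*^2\ge\frac{3\lambda_0}{2\beta^3(1+\lambda_0)}\ge\frac{3\sqrt\alpha}{\pi\beta^3}\qquad∎$$

Three observations prepare the proof of Theorem 1.4.

First, the results of Section 3 hold along every sequence with $p\to\infty$ and $p/N\to0$. Consequently, they hold to any prescribed accuracy once $p$ is large and $p/N$ is small. In particular, for small $\alpha$ and large $N$, the event in Proposition 3.2(b) has probability at least $3/4$. Likewise, define $\Psi_\alpha=\lim p^{-1}\mathbb E\ln\hat Z$, so that

$$-\beta F_\infty=\ln2-\frac{\beta\eta^2}2-\frac\alpha2(\beta+\ln\beta)+\frac\alpha4\ln\frac1\alpha+\alpha\Psi_\alpha(\tau,h)\tag{4.7}$$

Then the convex functions $\Psi_\alpha$ converge to $\Psi$, locally uniformly, as $\alpha\to0$.

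Second, we have $\partial_h^+\Psi_\alpha(\tau,0)=\beta\alpha^{-1/4}m_*$. For bounded $\tau$ and small $\alpha$, Theorem 1.3 therefore implies that

$$\partial_h^+\Psi_\alpha(\tau,0)=0\qquad\text{or}\qquad\partial_h^+\Psi_\alpha(\tau,0)>1/2\tag{4.8}$$

Third, call a sequence of pattern sets *typical* if the free energies with a field along any one of the $2p$ vectors $\pm\xi^\mu$ converge to $F_\infty$, locally uniformly in $(\beta,\eta)$ and uniformly in the vector. By Proposition 4.1(a), a union bound, and convexity, a typical sequence can be chosen within any events of probability at least $1/2$. Since $\sum_{e\in\mathscr E}e^{N\eta\langle e,x\rangle}\ge e^{N\eta|x|_\infty}$, Eq. (2.2) shows that along a typical sequence, in the original variable $x$,

$$\{|x|_\infty\ge t\}\text{ has weight }e^{-o(N)}\text{ at }\eta=0\quad\Longrightarrow\quad\beta m_*\ge t\tag{4.9}$$

The same holds for the Gibbs measure on spins, with $\beta m(S)$ in place of $x$.

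**Proposition 4.3.** Let $\gamma>0$, and let $\alpha$ be sufficiently small. Then $m_*(\beta)=0$ whenever $\tau\le\tau_c-\gamma$, and $m_*(\beta)>0$ whenever $\tau\ge\tau_c+\gamma$.

*Proof.* The case $\tau\le0$ is covered by Theorem 1.3. For $0\le\tau\le\tau_c-\gamma$, Proposition 1.2 gives $\partial_h^+\Psi(\tau,0)=0$. By convexity and compactness, $\partial_h^+\Psi_\alpha(\tau,0)\to0$ uniformly on this interval, and (4.8) gives $m_*=0$.

For the second claim we take $K=8$ in Section 2, choose typical sequences within $\Omega_{p/N}$, and verify the hypothesis of (4.9) in three ranges.

Suppose that $1<\beta\le8$ and $\eta=0$. Then $\kappa=0$ in the proof of Proposition 2.2, so $b^2\asymp\tau\sqrt\alpha$. If $\tau$ exceeds a large constant $\tau_1$, then $M\alpha/\omega\le b^2/4$. By Proposition 2.3, almost all the weight is then on $\{|x|_\infty\ge b/2\}$.

The interval $\tau_c+\gamma\le\tau\le\tau_1$ is covered by finitely many of the neighborhoods provided by Proposition 3.2(b), with $h_0=0$ and $\varepsilon=1$. In each of them, along a suitable typical sequence, almost all the weight is on vectors whose rescaled maximum norm exceeds $u_c-1$.

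Finally, let $\beta\ge8$. By the central limit theorem there is $c_0>0$ such that $\mathbb E|\langle\xi_1,v\rangle|\le0.85$ for every unit vector $v$ with $|v|_\infty\le2c_0$. For such $v$ and small $\alpha$, Proposition 2.1 gives, with $R=320$,

$$\langle v,m(S)\rangle\le R^{-1}[\Phi(Rv)+\ln2]\le0.9$$

Hence $|m(S)|_\infty\le c_0$ implies $|m(S)|\le0.9$, for otherwise $v=m(S)/|m(S)|$ would violate this bound. Comparing with the configuration $S=\xi^1$, we see that the set $\{|m(S)|_\infty\le c_0\}$ has Gibbs probability at most $2^Ne^{-0.095\beta N}$, which tends to zero. ∎

*Proof of Theorem 1.4.* (i) Let $s_0=s_{\tau_c}(0)$ and $s_1=s_{\tau_c}(u_c)$, so that $s_1-s_0=(y_c-1)^2/y_c$. Fix a small $\varepsilon>0$, and apply Proposition 3.2(b) at $(\tau_c,0)$, with $\gamma<\varepsilon$. For small $\alpha$, choose a typical sequence along which its conclusion holds.

At $h=0$, consider the two functions $p^{-1}\ln\hat Z(A_\varepsilon(0))$ and $p^{-1}\ln\hat Z(A_\varepsilon(u_c))$ on the interval $|\tau-\tau_c|\le\gamma$. They are convex, and their slopes are within $\varepsilon/2$ of $s_0/2$ and $s_1/2$, respectively. Along a subsequence they converge to limits $g_0$ and $g_1$, each of which is finite or identically $-\infty$. By Proposition 3.2(b), for $0\le h\le\gamma$,

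$$\Psi_\alpha(\tau,0)=\max\{g_0,g_1\},\qquad\Psi_\alpha(\tau,h)\le\max\{g_0+\varepsilon h,\ g_1+(u_c+\varepsilon)h\}\tag{4.10}$$

If $g_0(\tau)>g_1(\tau)$, then $\partial_h^+\Psi_\alpha(\tau,0)\le\varepsilon$, and $m_*=0$ by (4.8). If $g_1(\tau)\ge g_0(\tau)$, then (4.9) and (4.10) give

$$|\partial_h^+\Psi_\alpha(\tau,0)-u_c|\le\varepsilon\tag{4.11}$$

By Proposition 4.3, for small $\alpha$, the first case occurs at $\tau_c-\gamma/2$ and the second at $\tau_c+\gamma/2$. So both limits are finite. The difference $g_1-g_0$ is continuous and strictly increasing, and therefore has a unique zero $\tau_\alpha$, which lies within $\gamma/2$ of $\tau_c$.

Together with Proposition 4.3, this shows that $m_*>0$ exactly when $\beta\ge\beta_c\equiv(1-\tau_\alpha\sqrt\alpha)^{-1}$. The slope of $\Psi_\alpha(\cdot,0)$ jumps at $\tau_\alpha$ by an amount within $\varepsilon$ of $(s_1-s_0)/2$. Since $d\tau/d\beta=\beta^{-2}\alpha^{-1/2}$ and $\varepsilon$ is arbitrary, (1.12) follows from (4.7) and (4.11).

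(ii) Fix $\tau_0$ with $\sigma(y_1)<\tau_0<\tau_c$, in the notation of the proof of Proposition 1.2. For $h\ge0$, no maximizer of $\psi_{\tau_0}(u)+hu$ lies in $(u_-,u_+)$, since $\psi_{\tau_0}'>0$ there. The right derivative of $\Psi(\tau_0,\cdot)$ is the largest maximizer. It vanishes at $h=0$ and tends to infinity with $h$, so it jumps across $(u_-,u_+)$ at some $h_0>0$.

Let $u_-<v_-<v_+<u_+$. Apply Proposition 3.2(b) at $(\tau_0,h_0)$, with $\varepsilon$ so small that $x_1\notin[v_-,v_+]$ on every set $A_\varepsilon(u)$ with $u\in\mathscr M$. As in (i), on a fixed interval around $h_0$, the function $\Psi_\alpha(\tau_0,\cdot)$ is the maximum of a convex function with slopes at most $v_-$ and one with slopes at least $v_+$. Since $\Psi_\alpha\to\Psi$, slopes of both kinds occur when $\alpha$ is small. The derivative of $\Psi_\alpha(\tau_0,\cdot)$ therefore has a jump near $h_0$. ∎

**Remark.** Let $P^G(t)$ be the limit of $\mathbb EY(X^{(0)})$ for $V(S)=t\sum_iS_i$. Ali *et al.* (ref. 10, Theorems 1.3 and 1.4 and Corollary 1.5) prove that this limit exists, and that

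$$P(0)=\max_{t\ge0}\,[P^G(t)-t^2/2\beta]\tag{4.12}$$

They also prove that the limit is at most $P^G((t_1^2+\dots+t_k^2)^{1/2})$ when the field is a combination $\sum_{j\le k}t_j\xi^j$ of independent sign vectors. Using Proposition 4.1(b), and linearizing the $r$ retained patterns as in (4.4), we obtain for $t\ge0$

$$P^G(t)-\frac{t^2}{2\beta}\le Q(t)-\frac{t^2}{2\beta}\le\max_{t'\ge t}\left[P^G(t')-\frac{t'^2}{2\beta}\right]$$

By the argument leading to (4.5), $\beta m_*$ is the largest maximizer of the middle expression. It is therefore also the largest maximizer in (4.12). For small $\alpha$ it follows that $t=0$ is the only maximizer when $\beta<\beta_c$. By continuity it is still a maximizer at $\beta_c$, where it coexists with $t=\beta_cm_*(\beta_c)>0$.
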